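# Hidden Marginals in Neurosymbolic Learning: Class-Specific Sample Sizes and a Parity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In neurosymbolic learning, the learner observes a *weak label* $\sigma(y_1,\dots,y_M)$ in place of $M$ hidden labels. Tsamoura, Wang and Roth estimate the marginal of the hidden labels from weak labels alone, and they prove that their estimator is consistent. We ask how many weak labels this task needs.

For every $\sigma$ that applies a commutative and associative operation, each class $j$ has an algebraic degree $k_j$. Estimating its ratio to error $\varepsilon$ takes $\Theta(1+M^{k_j-2}/\varepsilon^2)$ weak labels if $k_j$ is finite, and at least exponentially many in $M$ otherwise. Under one and the same $\sigma$, increasing $M$ can make some classes easier and others harder.

For sums of labels in $\{0,\dots,n\}$, we determine the small-error sample complexity for all $M$ and $n$, up to a factor $C^n$. At constant error, we find that parity matters. For large $M$ and many classes, the sample complexity is $M^{(2+o(1))n}$ when $M$ is even and $M^{(4/3+o(1))n}$ when $M$ is odd. Hiding one more label in the sum can therefore make estimation exponentially easier.

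## 1 Introduction

A common task in *neurosymbolic learning* (NSL) is to train a classifier from tuples of $M$ instances, each tuple annotated only with the value of a known function $\sigma$ on its gold labels [1, 2]. Tsamoura, Wang and Roth [1] showed that $\sigma$ can make some classes harder to learn than others. Their remedy has two stages. It first estimates the marginal $r$ of the hidden labels from the weak labels, and then constrains the classifier to agree with the estimate. This paper concerns the first stage.

**Example 1.1.** Draw $M$ digits independently from an unknown distribution $r$. In SUM-$M$, the digits lie in $\{0,\dots,9\}$ and we observe their sum. In PROD-$M$, they lie in $\{1,\dots,9\}$ and we observe their product. How many observations are needed to estimate the ratio of a given digit?

It is proved in [1] that maximum likelihood is consistent when the law of the weak label determines $r$, but no sample size is given. The experiments there suggest that sample size matters: the estimates are poor in a SUM-7 scenario with 2000 samples, and testing time mitigation is sensitive to their quality.

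**Contributions.**

- For a family of symbolic components that contains SUM, MAX and Smallest Parent from [1], we determine which class ratios can be estimated at a cost polynomial in $M$, and we find the exact order of that cost (Theorem 3.1).
- For sums, we determine the joint dependence on $M$ and the number of classes at small error (Theorem 4.1).
- For sums at constant error, we prove that even and odd $M$ have different exponents, and we determine both (Theorem 4.3).
- We show that a global maximizer of the objective in [1] attains our upper bounds for sums, up to a factor of at most $M$ (Proposition 5.1).

All proofs are in the appendix.

## 2 Preliminaries

**Data and estimators.** The label space $\mathcal Y$ has $c\ge2$ classes. The hidden labels $y_1,\dots,y_M$ are i.i.d. with marginal $r$, and $\Psi_\sigma(r)$ is the law of the weak label. An estimator sees $m$ independent weak labels and nothing else, as in Algorithm 1 of [1]. A *sample complexity* is the least $m$ for which some estimator reaches the stated error with probability at least $2/3$ under every allowed $r$.

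**Aggregators.** An *aggregator* is a symbolic component defined for all $M\ge1$ by
$$\sigma(y_1,\dots,y_M)=\phi(y_1)\circ\cdots\circ\phi(y_M),$$
where $\circ$ is commutative and associative and $\phi$ is any map into its domain. Sums, products, maxima, modular sums, label counts and lowest common ancestors are aggregators.

**Polynomials.** We identify a finitely supported signed measure on the nonnegative integers with its generating polynomial, and likewise in several variables. Convolution is then multiplication. For SUM-$M$, we have $r(z)=\sum_jr_jz^j$ and $\Psi_\sigma(r)=r^M$. The norm $\|\cdot\|_1$ and inequalities between polynomials refer to coefficients. Total variation is $\mathrm{TV}(r,s)=\frac12\|r-s\|_1$. Logarithms are natural.

## 3 Theory: Characterizing Imbalances In Marginal Estimation

Fix an aggregator. Call $f:\mathcal Y\to\mathbb R$ *readable* if, for every $M$, the weak label determines $\sum_{i=1}^Mf(y_i)$. The readable functions form a vector space that contains the constants.

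The *degree* $k_j$ of class $j$ is the least $k$ such that the indicator of $j$ is a linear combination of products of $k$ readable functions. If there is no such $k$, then $k_j=\infty$.

Let $\mathcal B$ be a closed ball of positive radius in the relative interior of the probability simplex. Let $N_j(M,\varepsilon)$ be the sample complexity of estimating $r_j$ to within $\varepsilon$ for $r\in\mathcal B$.

**Theorem 3.1 (Class-specific sample sizes).** *There are $C,\varepsilon_0>0$, depending only on the aggregator and $\mathcal B$, such that the following hold for all $M\ge1$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) If $k_j<\infty$, then*
$$\frac{M^{k_j-2}}{C\varepsilon^2}\le N_j(M,\varepsilon)\le1+\frac{CM^{k_j-2}}{\varepsilon^2}.$$
*The upper bound holds on the whole simplex.*

*(ii) If $k_j=\infty$, then $N_j(M,\varepsilon)\ge e^{M/C}/C$.*

The upper bound uses the cumulants of the readable sums. For the lower bound, we perturb $r$ in a direction that preserves their moments of order below $k_j$. We then show algebraically that the weak label detects this direction only through interactions among at least $k_j$ hidden labels.

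**Example 3.2 (Cont' Example 1.1).**

*Case 1: PROD-$M$.* The readable functions are spanned by $1$ and the prime exponents $v_2,v_3,v_5,v_7$. Write $\mathbb 1_j$ for the indicator of digit $j$. Then $\mathbb 1_5=v_5$ and $\mathbb 1_7=v_7$. Next,
$$\mathbb 1_9=\tbinom{v_3}2,\qquad \mathbb 1_6=v_2v_3,\qquad \mathbb 1_3=v_3-\mathbb 1_6-2\cdot\mathbb 1_9 .$$
These three indicators are not readable, because $1\cdot9=3\cdot3$ and $1\cdot6=2\cdot3$. On $\{1,2,4,8\}$, readable functions are affine in $v_2$, so isolating one of these four digits takes degree exactly three. Theorem 3.1 gives:

| Digits | Degree | Weak labels needed |
|---|---|---|
| 5, 7 | 1 | $\Theta(1+1/(M\varepsilon^2))$ |
| 3, 6, 9 | 2 | $\Theta(1/\varepsilon^2)$ |
| 1, 2, 4, 8 | 3 | $\Theta(M/\varepsilon^2)$ |

The ball $\mathcal B$ may be centered at the uniform marginal, so this imbalance is caused by $\sigma$ alone.

*Case 2: SUM-$M$.* The readable functions are the affine ones, so $k_j=c-1$ for every class. With ten digits, every ratio costs $\Theta(M^7/\varepsilon^2)$ weak labels.

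*Case 3: MAX-$M$ and Smallest Parent with $M$ arguments.* Here $\sigma(a,a,b)=\sigma(a,b,b)$, so only constants are readable. Every ratio costs at least exponentially many weak labels.

**Comparison to previous work.** The consistency result in [1] treats all classes alike and holds $M$ fixed. Theorem 3.1 shows that the estimates used to correct learning imbalances have imbalances of their own. It also shows that large pre-images of $\sigma$ need not make a ratio hard to estimate, as digit 5 in Case 1 illustrates.

## 4 Theory: The Cost Of Sums With Many Classes

We now consider SUM-$M$ on $\mathcal Y=\{0,\dots,n\}$ and let both $M\ge2$ and $n\ge2$ vary. Let $N(M,n,\varepsilon)$ be the sample complexity of estimating an arbitrary $r$ to total variation $\varepsilon$. In this section, $C$ is an absolute constant.

### 4.1 Small Error

Set
$$K=\frac{\big(M\min\{M,n\}\big)^n}{M^2}.$$

**Theorem 4.1 (Small error).** *For all $M,n\ge2$,*
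$$N(M,n,\varepsilon)\le \frac{C^nK}{\varepsilon^2}\quad(0<\varepsilon<1),\qquad \liminf_{\varepsilon\to0}\varepsilon^2N(M,n,\varepsilon)\ge\frac{K}{C^n}.$$

The cost is already large for benchmark parameters.

**Example 4.2 (Cont' Example 1.1).** For SUM-7 on ten digits, $N(7,9,0.05)>10^8$. This is a worst-case bound, witnessed by a binomial marginal and a perturbation of it.

### 4.2 Constant Error

For $n\ge M$, Theorem 4.1 suggests a cost of about $M^{2n}$ at constant error. This is correct only for even $M$.

**Theorem 4.3 (Parity gap).** *Let $0<\varepsilon\le1/10$, $M\ge2$ and $n\ge M\log(n/\varepsilon)$. Then*
$$\Big(\frac{M}{C\log M}\Big)^{\kappa n}\le N(M,n,\varepsilon)\le(CM)^{\kappa n},\qquad 
\kappa=\begin{cases}2,&M\text{ even},\\ 4/3,&M\text{ odd}.\end{cases}$$

In particular, for every sufficiently large even $M$ and all $n\ge(M+1)\log(n/\varepsilon)$,
$$N(M+1,n,\varepsilon)\le N(M,n,\varepsilon)^{0.7}.$$

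**Why parity matters.** Suppose that $r$ and $s$ are far apart while $r^M$ and $s^M$ are very close. Then $r/s$ is close to $1$ near $z=1$, and it is close to another $M$-th root of unity $\omega$ near some other point $w$ of the unit circle.

For even $M$, we can have $w=\omega=-1$, so $r/s$ need only be nearly constant in two places. For odd $M$, the root $\omega$ is not real. Since probabilities are real, $r/s$ must then also be close to $\bar\omega$ near $\bar w$, which is a third place.

A rational function of degree $n$ has fewer than $2n$ critical points. Sharing them allows flatness of order about $n$ at two places, or about $2n/3$ at three. Each order of flatness hides a factor of about $M$ in signal and so costs a factor of about $M^2$ in samples. Appendix D turns this outline into a proof.

## 5 Algorithms: Attaining The Bounds

The estimator for Theorem 3.1 is explicit. It computes the empirical cumulants of the readable sums, divides them by $M$, and converts them to moments.

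For sums, let $\bar p$ be the empirical law of the weak labels. Set $\theta_0=(Mn)^{-1/2}$ if $n\le M$, and $\theta_0=\pi$ otherwise. Define
$$\|F\|_*=\max_{0\le\theta\le\theta_0}|F(e^{i\theta})|.$$
The upper bounds of Section 4 are attained by any marginal $\hat r$ that minimizes $\|\hat r^M-\bar p\|_*$. The likelihood objective of [1] does nearly as well.

**Proposition 5.1 (Maximum likelihood).** *Any global maximizer of $\sum_a\bar p_a\log(\hat r^M)_a$ over the simplex attains the upper bound of Theorem 4.3, with a larger $C$. It attains the upper bound of Theorem 4.1 with an additional factor $M$.*

## 6 Related work

**NSL.** The estimation problem comes from [1]. Learnability of the classifier is studied in [2]. Tao et al. [3] give a rank criterion for recovering hidden labels, using a matrix computed from the label distribution. We know of no earlier minimax bounds, in terms of $M$ and $c$, for estimating that distribution from weak labels alone.

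**Grouped data.** The closest statistical work estimates a density from sums of i.i.d. draws [4, 5, 6]. The rates in [5, 6] are for a fixed group size and a characteristic function without zeros. Meister [5] shows that identifiability can fail for even group sizes when zeros are allowed. Our even construction is an approximate, finite-support version of that sign ambiguity. The loss of information under heavy aggregation is discussed in [6] and studied for compound Poisson processes in [7]. Our results assume nothing about the characteristic function and quantify the dependence on group size and support size. We know of no precedent for the exponents $2$ and $4/3$.

Learning the *law of the sum* is a different problem, which takes only $\widetilde O(c/\varepsilon^2)$ samples [8].

**Techniques.** The lowest informative moment also sets the sample complexity in orbit recovery [9]. The integer $k_j$ is the classical separator degree of a point in a finite set [10]. Lemma A.2(c) combines Hoeffding's variance computation [11] with a discrete analogue of a product inequality for higher-order Fisher information [12, 13]. Our Wronskian argument adapts the proof of the Mason–Stothers theorem [14] to approximate zeros. The polynomials $P,Q$ in Appendix D.2 come from the classical Padé approximants to square and cube roots.

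## 7 Conclusions and Future Work

Consistent estimation of hidden marginals can require very many weak labels. The cost depends on the algebraic degree of each class and, for sums with many classes, on the parity of $M$.

**Comments on the theory.** Our lower bounds concern estimators that see only weak labels. An estimator that also uses the instances and a hypothesis class may do better. Proposition 5.1 concerns global maximizers, and we do not claim that gradient ascent finds one. The constants in Theorem 4.3 are not optimized, so the parity gap is established only for large $M$. We leave open the smallest $M$ at which it appears, as well as the remaining factor $(\log M)^{O(n)}$ between the two bounds.

## Appendix Organization

- Appendix A collects the tools for the lower bounds.
- Appendix B proves Theorem 3.1.
- Appendix C proves Theorem 4.1 and Example 4.2.
- Appendix D proves Theorem 4.3.
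- Appendix E proves Proposition 5.1.

## A Extended Preliminaries

For a distribution $p$ and a signed measure $B$, let $\|B\|_p^2=\sum_aB_a^2/p_a$, with $0/0=0$. The squared Hellinger distance $H^2(p,p')=\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$ is at most $\|p-p'\|_p^2$ and at most $2\,\mathrm{TV}(p,p')$.

**Lemma A.1 (Le Cam).** *Suppose that two marginals have weak-label laws $p,p'$ and that no estimate is accurate for both. Then the sample complexity is at least $1/(9H^2(p,p'))$.*

*Proof.* A successful estimator gives $1/3\le\mathrm{TV}(p^{\otimes m},p'^{\otimes m})\le H(p^{\otimes m},p'^{\otimes m})\le\sqrt m\,H(p,p')$. ∎

**Lemma A.2.** *Let $p,p',A$ be distributions.*

*(a) If $p\le Lp'$, then $\|B\|_{p'}^2\le L\|B\|_p^2$.*

*(b) Pushing $B$ and $p$ forward by the same map does not increase $\|B\|_p$. In particular, $\|BA\|_{pA}\le\|B\|_p$.*

*(c) If $B_1,\dots,B_d$ have total mass zero and $d\le J$, then*
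$$\|A^{J-d}B_1\cdots B_d\|_{A^J}^2\le\binom Jd^{-1}\prod_{l=1}^d\|B_l\|_A^2 .$$

*Proof.* Part (a) is immediate, and (b) is the conditional Jensen inequality.

For (c), assume that the right side is finite. Let $U_1,\dots,U_J$ be i.i.d. with law $A$, and let $g_l$ be the density of $B_l$ with respect to $A$. For every $i_1<\dots<i_d$, the density of $A^{J-d}B_1\cdots B_d$ with respect to $A^J$ is
$$\mathbb E\Big[\prod_lg_l(U_{i_l})\,\Big|\,\sum_iU_i\Big].$$
Products over distinct index sets are orthogonal, because each $g_l$ has mean zero. Average over all $\binom Jd$ index sets and apply Jensen's inequality. ∎

Write $\beta(z)=(1+z)/2$ and $\Delta(z)=(1-z)/2$.

**Lemma A.3 (Smoothing).** *For every integer $\ell\ge1$, there is a distribution $A_\ell$ on $\{0,\dots,\ell\}$, with all entries at least $8^{-\ell}$, such that for all $J\ge d\ge1$,*
$$\|A_\ell^J\Delta^d\|^2_{A_\ell^J\beta^d}\le\Big(\frac{20d}{J\ell^2}\Big)^d .$$

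*Proof.* Define a distribution $V$ by $V_i=\frac2{\ell+1}\sin^2\frac{\pi(i+1)}{\ell+1}$ for $0\le i<\ell$. Set $A=A_\ell=V\beta$ and $B=V\Delta$. The entry bound follows from $V_i\ge8/(\ell+1)^3\ge8\cdot8^{-\ell}$. With $V_{-1}=V_\ell=0$,
$$\|B\|_A^2=\sum_{i=0}^{\ell}\frac{(V_i-V_{i-1})^2}{2(V_i+V_{i-1})}\le\sum_{i=0}^{\ell}\big(\sqrt{V_i}-\sqrt{V_{i-1}}\big)^2\le\frac{2\pi^2}{(\ell+1)^2}\le\frac{20}{\ell^2}.$$
Since $A^J\Delta^d=A^{J-d}B^d\beta^d$, the claim follows from Lemma A.2(b, c) and $\binom Jd\ge(J/d)^d$. ∎

## B Proofs for Section 3

Constants in this appendix may depend on the aggregator and $\mathcal B$. Write $k=k_j$.

### B.1 The upper bound in (i)

Let $f$ be a vector of functions forming a basis of the readable functions. Each weak label reveals $T=\sum_if(y_i)$. By the definition of $k$, the ratio $r_j$ is a fixed linear combination of joint moments of $f(y_1)$ of order at most $k$. It is therefore a fixed polynomial in the joint cumulants of $f(y_1)$ of orders $1,\dots,k$. Estimate each of these by the corresponding empirical cumulant of $T$, divided by $M$.

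The moments of $Z=(T-\mathbb ET)/\sqrt M$ of order at most $2k$ are bounded uniformly in $M$ and $r$, since the summands are bounded and independent. By Chebyshev's inequality, with probability at least $2/3$, all empirical moments of $Z$ of order at most $k$ have error $O(m^{-1/2})$. The same then holds for its empirical cumulants.

The error in an order-$i$ cumulant of $T$ is $M^{i/2}$ times that for $Z$. All our cumulant estimates thus have error $O(M^{k/2-1}m^{-1/2})$. Polynomials are Lipschitz on bounded sets, so $m=\lceil CM^{k-2}/\varepsilon^2\rceil$ suffices.

### B.2 The lower bound in (i)

The weak label depends only on the vector of class counts. Write $u\sim v$ if two count vectors have the same total and the same weak label. Then $u\sim v$ implies $u+w\sim v+w$ for every count vector $w$. Hence $\Lambda=\{u-v:u\sim v\}$ is a subgroup of $\mathbb Z^c$, and the readable functions are exactly $\Lambda^\perp$.

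By the minimality of $k$, there is a vector $\delta$ with $\delta_j=1$ that is orthogonal to all products of at most $k-1$ readable functions. In particular, $\sum_a\delta_a=0$.

Introduce variables $x=(x_a)_{a\in\mathcal Y}$. Identify $\delta$ with $\sum_a\delta_ax_a$, and do the same for any marginal $\rho$. Then $\rho^M$ is the law of the class counts. Let $\mathcal I$ be the homogeneous ideal generated by the binomials $x^u-x^v$ with $u\sim v$. Each homogeneous element of $\mathcal I$ pushes forward to the zero measure on weak labels.

**Step 1: an algebraic identity.** We claim that there are $h\in\mathcal I$ and finitely many reals $b_\alpha$ with
$$\delta(x)=h(x)+\sum_{|\alpha|\ge k}b_\alpha\prod_a(x_a-1)^{\alpha_a}.\tag{1}$$
The substitution $x_a=e^{\xi_a}$ identifies polynomials modulo terms of order $k$ at $x=\mathbf 1$ with power series modulo terms of order $k$ at $\xi=0$. It turns $x^u-x^v$ into a unit times $\langle u-v,\xi\rangle$.

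For $i<k$, the degree-$i$ part of $\delta(e^\xi)$ is $\sum_a\delta_a\xi_a^i/i!$. By the choice of $\delta$, this vanishes on the subspace $\Lambda^\perp$. It therefore lies in the ideal generated by the linear forms $\langle u-v,\xi\rangle$. This proves (1).

**Step 2: the Fisher information.** Let $\rho\in\mathcal B$, and let $M$ exceed all degrees in (1). Substitute $x/\rho(x)$ for $x$ and multiply by $\rho(x)^M$. Since $\mathcal I$ is homogeneous,
$$\rho^{M-1}\delta\equiv\sum_{|\alpha|\ge k}b_\alpha\,\rho^{M-|\alpha|}\prod_a(x_a-\rho)^{\alpha_a}\pmod{\mathcal I}.$$
Each $x_a-\rho$ has total mass zero, and $\|x_a-\rho\|_\rho^2=1/\rho_a-1\le C$. By Lemma A.2(c), the right side has $\|\cdot\|_{\rho^M}$-norm at most $CM^{-k/2}$.

The derivative of $\Psi_\sigma$ at $\rho$ in direction $\delta$ is the pushforward of $M\rho^{M-1}\delta$. By Lemma A.2(b), its $\|\cdot\|_{\Psi_\sigma(\rho)}$-norm is at most $CM^{1-k/2}$. For the finitely many smaller $M$, the bound $M\|\delta\|_\rho$ gives the same conclusion.

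**Step 3: two marginals.** Let $r$ be the center of $\mathcal B$, and choose $\varepsilon_0$ so that $r+3\varepsilon_0\delta\in\mathcal B$. Integrating the derivative of $\sqrt{\Psi_\sigma}$ along the segment gives
$$H\big(\Psi_\sigma(r),\Psi_\sigma(r+3\varepsilon\delta)\big)\le C\varepsilon M^{1-k/2}.$$
The two ratios of class $j$ differ by $3\varepsilon$, so Lemma A.1 applies.

### B.3 Part (ii)

Suppose that for every $a\ne j$ some readable $f_a$ had $f_a(a)\ne f_a(j)$. Then $\prod_{a\ne j}(f_a-f_a(a))$ would be a nonzero multiple of the indicator of $j$. Since $k=\infty$, there is thus a class $a\ne j$ on which every readable function takes the same value as on $j$.

The integer vector $\delta=e_j-e_a$ therefore lies in the real span of $\Lambda$. Hence $g\delta\in\Lambda$ for some integer $g\ge1$, which means that $w+ge_j\sim w+ge_a$ for some count vector $w$. Applying this relation repeatedly shows that, on count vectors $u\ge w$, the weak label is determined by:

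- the counts outside $\{j,a\}$;
- the total $u_j+u_a$;
- the residue of $u_j$ modulo $g$.

Compare $r$ and $r+3\varepsilon\delta$ as in Step 3. The first two items have the same joint law under both. Given them, $u_j$ is binomial with success probability bounded away from $0$ and $1$. By Fourier inversion modulo $g$, its residue is within $Ce^{-(u_j+u_a)/C}$ of uniform.

By Hoeffding's inequality, $u\ge w$ and $u_j+u_a\ge M/C$ except with probability $Ce^{-M/C}$. The two weak-label laws are thus within $Ce^{-M/C}$ in total variation, and Lemma A.1 completes the proof. ∎

## C Proofs for Section 4.1

From here on, $C$ is an absolute constant that may change between occurrences. Let $D(w,\rho)$ be the closed disk with center $w$ and radius $\rho$.

### C.1 Stability of roots

For a polynomial $F=b\prod_\zeta(z-\zeta)$, Jensen's formula gives the geometric mean of $|F|$ on the boundary of $D(w,\rho)$ as
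$$\mu(F)=|b|\prod_\zeta\max\{\rho,|\zeta-w|\}.$$
So $\mu$ is multiplicative, and
$$|F(w)|\le\mu(F)\le\max_{D(w,\rho)}|F|\le2^{\deg F}\mu(F).\tag{2}$$

For marginals $r,s$ and an $M$-th root of unity $\omega$, write
$$r^M-s^M=(r-\omega s)\,G_\omega,\qquad G_\omega=\prod_{\omega'^M=1,\ \omega'\ne\omega}(r-\omega's).$$

**Lemma C.1.** *If $|r^M-s^M|\le\eta$ on the unit circle and $|w|=1$, then*
$$|G_\omega(w)|\max_{D(w,1/M)}|r-\omega s|\le(2e)^n\eta .$$

*Proof.* The polynomial $r^M-s^M$ has degree at most $Mn$. By the maximum principle, applied inside and outside the unit disk, its modulus on $D(w,1/M)$ is at most $(1+1/M)^{Mn}\eta\le e^n\eta$. By (2), the left side of the claim is at most $2^n\mu(G_\omega)\mu(r-\omega s)=2^n\mu(r^M-s^M)$. ∎

**Lemma C.2.** *All marginals $r,s$ satisfy $\|r-s\|_1\le C^n\sqrt K\,\|r^M-s^M\|_*$.*

*Proof.* Let $\eta=\|r^M-s^M\|_*$.

*Case $n>M$.* The coefficients are real, so $\eta$ is the maximum on the whole unit circle. Since $G_1(1)=M$, Lemma C.1 gives $|r-s|\le(2e)^n\eta/M$ on $D(1,1/M)$. Expand $r-s$ in powers of $z-1$. Cauchy's estimates give
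$$\|r-s\|_1\le\frac{(2e)^n\eta}M\sum_{i=0}^n(2M)^i\le C^nM^{n-1}\eta=C^n\sqrt K\,\eta .$$

*Case $n\le M$.* As $K\ge1$, we may assume that $e^{n/4}\eta\le1/2$. For $0\le\theta\le\theta_0$ we have $n\theta\le1$, and
$$|r(e^{i\theta})|\ge\mathrm{Re}\big(e^{-in\theta/2}r(e^{i\theta})\big)\ge\cos(n\theta/2)\ge e^{-n^2\theta^2/4}.$$
On this arc, therefore, $|r|^M\ge e^{-n/4}$ and $|(s/r)^M-1|\le e^{n/4}\eta\le1/2$. By continuity from $z=1$, the ratio $s/r$ is the principal $M$-th root of $(s/r)^M$. Hence $|r-s|\le2e^{n/4}\eta/M$ on the arc.

Interpolate at the nodes $e^{il\theta_0/n}$, for $l=0,\dots,n$. Nodes $l$ and $l'$ are at least $|l-l'|\theta_0/(2n)$ apart. The $\|\cdot\|_1$-norms of the Lagrange polynomials thus sum to at most
$$\sum_{l=0}^n\frac{(4n/\theta_0)^n}{l!\,(n-l)!}\le(8e/\theta_0)^n.$$
This gives $\|r-s\|_1\le C^n(Mn)^{n/2}\eta/M=C^n\sqrt K\,\eta$. ∎

### C.2 The upper bound in Theorem 4.1

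Let $S$ be a weak label. The random function $e^{-i\theta\mathbb ES}(\bar p-r^M)(e^{i\theta})$ vanishes at $\theta=0$. Its derivative has mean square at most $\mathrm{Var}(S)/m\le Mn^2/(4m)$. Hence
$$\mathbb E\|\bar p-r^M\|_*\le\frac{\theta_0n\sqrt M}{2\sqrt m}\le\frac{2n^2}{\sqrt m}.$$
By Markov's inequality, with probability at least $2/3$ the minimum-distance estimator of Section 5 satisfies
$$\|\hat r^M-r^M\|_*\le2\|\bar p-r^M\|_*\le12n^2/\sqrt m.\tag{3}$$
Lemma C.2 now gives the bound.

### C.3 The lower bound in Theorem 4.1

Let $L=\min\{M,n\}$, $b=\lceil n/(M-1)\rceil$, $\ell=\lfloor n/b\rfloor\ge1$ and $J=b(M-1)\ge n$. Then $b\le3n/L$ and $b\ell\ge n/2$. Hence $\ell\ge L/6$ and $J\ell^2\ge nML/24$.

Take $r=A_\ell^b\beta^{n-b\ell}$. All its entries are at least $8^{-n}$, so $\beta^n\le8^nr$. Lemmas A.2(a, b) and A.3 give
$$\|r^{M-1}\Delta^n\|_{r^M}^2\le8^n\|A_\ell^J\Delta^n\|^2_{A_\ell^J\beta^n}\le\Big(\frac{3840}{ML}\Big)^n.$$
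For small $\varepsilon$, the polynomial $s=r+5\varepsilon\Delta^n$ is a marginal with $\mathrm{TV}(r,s)=2.5\varepsilon$. As $\varepsilon\to0$,
$$\|s^M-r^M\|_{r^M}^2=25\varepsilon^2M^2\|r^{M-1}\Delta^n\|^2_{r^M}+O(\varepsilon^3)\le\frac{25\cdot3840^n\varepsilon^2}K+O(\varepsilon^3).$$
Lemma A.1 completes the proof. ∎

### C.4 Details on Example 4.2

Take $r=\beta^9$ and $s=\beta^9+t\Delta^9$ with $t=0.201$, so that $\mathrm{TV}(r,s)>0.1$. We have $\|\Delta\|_\beta=1$ and $\binom{63}9=23{,}667{,}689{,}815$. Expanding $s^7$ and using Lemma A.2(c),
$$\|s^7-r^7\|_{r^7}\le\sum_{i=1}^7\binom7it^i\binom{63}{9i}^{-1/2}\le\big((1+t)^7-1\big)\binom{63}9^{-1/2}+t^7<3.1\cdot10^{-5}.$$
Lemma A.1 gives $N(7,9,0.05)>10^8$. ∎

## D Proofs for Section 4.2

Put $a=\varepsilon/n$. The hypothesis gives $M<n$ and $a^2\ge a^M\ge e^{-n}$. Fixed powers of $M$, $2^M$ and $1/a$ can therefore be absorbed into $C^n$.

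### D.1 The upper bound

For even $M$, the bound follows from Theorem 4.1. For odd $M$, it follows from (3) and the next lemma.

**Lemma D.1.** *Under the hypothesis of Theorem 4.3, let $M$ be odd and $\mathrm{TV}(r,s)>\varepsilon$. Then $\eta=\|r^M-s^M\|_*$ satisfies $\eta\ge C^{-n}M^{-2n/3}$.*

*Proof.* Set $\eta_1=(2e)^{2n}\eta$. We may assume that $\eta_1\le a^2/M$, since otherwise $\eta\ge C^{-n}$.

**Step 1: three places where $r/s$ is nearly constant.** By Parseval's identity and Cauchy–Schwarz, some $w$ on the unit circle has
$$|r(w)-s(w)|\ge2\varepsilon/\sqrt{n+1}\ge2a.$$
After exchanging $r$ and $s$ if necessary, $|s(w)|\ge a$.

Let $\omega$ be an $M$-th root of unity nearest to $r(w)/s(w)$. Every other root $\omega'$ satisfies $|r(w)-\omega's(w)|\ge a|\omega-\omega'|/2$. Since $\prod_{\omega'\ne\omega}|\omega-\omega'|=M$,
$$|G_\omega(w)|\ge M(a/2)^{M-1}\ge(2e)^{-n}.$$
Let $(z_i,\omega_i)$, for $i=1,2,3$, be the pairs $(1,1)$, $(w,\omega)$ and $(\bar w,\bar\omega)$. Lemma C.1 and complex conjugation give
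$$|r-\omega_is|\le\eta_1\ \text{ on }D(z_i,1/M),\qquad a\le|s(z_i)|\le1.\tag{4}$$
We have $\omega\ne1$, because $|r(w)-s(w)|>\eta_1$. As $M$ is odd, $\omega$ is not real. The three $\omega_i$ are therefore distinct, and so at least $4/M$ apart. For $i\ne l$, (4) gives
$$|r(z_i)s(z_l)-r(z_l)s(z_i)|\ge4a^2/M-2\eta_1\ge C^{-n}.\tag{5}$$
In particular, the $z_i$ are distinct. Let $h_i=\min_{l\ne i}|z_i-z_l|\in(0,2]$.

**Step 2: the Wronskian is small near each $z_i$.** Let $\Omega=rs'-r's$, which has degree at most $2n$. It does not change when $r$ is replaced by $r-\omega_is$. By (4) and Cauchy's estimate,
$$|\Omega|\le C^n\eta\quad\text{on }D\big(z_i,\tfrac1{2M}\big).\tag{6}$$

**Step 3: the Wronskian is not small at distance about $h_i$.** We claim that
$$\max_{D(z_i,2h_i)}|\Omega|\ge C^{-n}.\tag{7}$$
On the circle $|z-z_i|=R$,
$$|s(z)|\ge|s(z_i)|\prod_{\zeta}\Big|1-\frac R{|\zeta-z_i|}\Big|,$$
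where $\zeta$ runs over the zeros of $s$ with multiplicity.

For every $x>0$, the average of $\log|1-R/x|$ over $R\in[h_i,2h_i]$ is at least $-\log(8e)$. This is immediate if $x\ge4h_i$. Otherwise it holds because the average of $\log|R-x|$ is at least $\log(h_i/(2e))$. Hence there is a circle $\Gamma$ about $z_i$, with radius in $[h_i,2h_i]$, on which $|s|\ge a(8e)^{-n}$.

On $\Gamma$ we have $|(r/s)'|=|\Omega|/|s|^2\le C^n\max_\Gamma|\Omega|$ and $|s|\le5^n$. Let $\lambda$ be the value of $r/s$ at one point of $\Gamma$. Integrating along $\Gamma$ gives
$$|r-\lambda s|\le C^n\max_\Gamma|\Omega|$$
on $\Gamma$, and hence on the closed disk that it bounds.

This disk contains $z_i$ and another point $z_l$. The determinant in (5) does not change when $r$ is replaced by $r-\lambda s$, so its modulus is at most $C^n\max_\Gamma|\Omega|$. Together with (5), this proves (7).

**Step 4: counting zeros.** By (7), $\Omega\ne0$. Let $\zeta$ now run over the zeros of $\Omega$ with multiplicity. Dividing (7) by (6) and using (2),
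$$\frac{C^{-n}}\eta\le\prod_\zeta\frac{2h_i+|\zeta-z_i|}{\max\{1/(2M),|\zeta-z_i|\}}\qquad(i=1,2,3).$$
A factor is at most $5$ if $|\zeta-z_i|\ge h_i/2$, and at most $10M$ otherwise. The three open disks $|z-z_i|<h_i/2$ are disjoint, so each zero falls in the second case for at most one $i$. Multiplying the three inequalities gives
$$C^{-3n}\eta^{-3}\le(250M)^{2n},$$
which is the claim. ∎

### D.2 The lower bound

We may assume that $\log M\ge12$, since otherwise the claimed bound is at most $1$ for large $C$. Let $q=2$ for even $M$ and $q=3$ for odd $M$, so that $\kappa=4/q$. Set
$$b=\lceil n/M\rceil,\qquad\ell=\lfloor M/\log M\rfloor,\qquad d=\Big\lfloor\frac{2n}q\Big(1-\frac6{\log M}\Big)\Big\rfloor .$$
Then $1\le d\le n\le bM$.

**Step 1: matching moments on two residue classes.** Let $x_0<\dots<x_d$ be the first $d+1$ nonnegative integers congruent to $0$ or $1$ modulo $q$. Their residues alternate, and $x_d\le qd/2$.

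The divided-difference weights $\lambda_i=1/\prod_{l\ne i}(x_i-x_l)$ alternate in sign and annihilate polynomials of degree below $d$. In particular, their positive and negative parts have equal mass. Normalize $|\lambda_i|$ over even $i$ and over odd $i$ to obtain distributions $P$ and $Q$. Then $P$ is supported on residue $0$, $Q$ is supported on residue $1$, and $(1-z)^d$ divides $P-Q$.

Since $|i-l|\le|x_i-x_l|\le2|i-l|$, we have $2^{-d}\le d!\,|\lambda_i|\le2^d$. Every nonzero entry of $P$ and $Q$ is thus at least $8^{-d}$.

The polynomial $P^q-Q^q$ is a polynomial in $y=z^q$ of degree at most $x_d$, and it vanishes to order at least $d$ at $y=1$. Hence
$$P^q-Q^q=\Delta(y)^dE(y),\qquad\deg E\le x_d-d.\tag{8}$$
On $|y|=3$ we have $|\Delta(y)|\ge1$, so $|E|\le2\cdot9^d$ there. Cauchy's estimates give $\|E\|_1\le3\cdot9^d$.

**Step 2: adapting the pair to $M$.** Put $X=(P+Q)/2$, $Z=(P-Q)/2$, $u=X+tZ$ and $v=X-tZ$.

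For even $M$, take $t=1/2$. For odd $M$, choose $t$ so that $\arctan(\sqrt3\,t)$ is a multiple of $\pi/M$ in $[\pi/6,\pi/4]$. In both cases $1/3\le t\le2/3$, so $u$ and $v$ are distributions and $u\ge X/3$.

Regard $u^M-v^M$ as a binary form in indeterminates $P,Q$. It always vanishes on $Z=0$. For even $M$ it also vanishes on $X=0$, and for odd $M$ on $Z=\pm i\sqrt3X$. Since
$$P^2-Q^2=4XZ,\qquad P^3-Q^3=2Z(3X^2+Z^2),$$
we obtain
$$u^M-v^M=(P^q-Q^q)\sum_{i=0}^{M-q}\gamma_iP^iQ^{M-q-i}.\tag{9}$$
Up to sign, each $\gamma_i$ is a sum of distinct coefficients of the form $u^M-v^M$. The absolute values of those coefficients sum to at most $2$, so $|\gamma_i|\le2$.

**Step 3: smoothing within the residue classes.** Let $W=A_\ell(y)^b$, still with $y=z^q$, and set $r=Wu$ and $s=Wv$. Their degrees in $z$ are at most
$$qb\ell+x_d\le6n/\log M+qd/2\le n.$$
The distributions $WP$ and $WQ$ have disjoint supports, so $\mathrm{TV}(r,s)=t>2\varepsilon$.

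**Step 4: the weak labels are close.** Every multiple of $q$ in $[0,qx_d]$ is a sum of $q$ support points of $P$, or of $q$ support points of $Q$. Thus $X^q$ gives each such multiple mass at least $C^{-d}$. It follows that $y^l\beta(y)^d\le C^dX^q$ for $0\le l\le x_d-d$.

Let $B=W^M(P^q-Q^q)$. Expand $E$ in (8) into monomials and apply the triangle inequality. Lemmas A.2(a, b) and A.3, with $J=bM\ge d$, give
$$\|B\|_{W^MX^q}\le C^d\|E\|_1\,\big\|A_\ell^{bM}\Delta^d\big\|_{A_\ell^{bM}\beta^d}\le C^n\ell^{-d}.$$
Since $P,Q\le2X\le6u$, we have $W^MX^qP^iQ^{M-q-i}\le6^Mr^M$ for every $i$. By (9) and Lemma A.2(a, b),
$$\|r^M-s^M\|_{r^M}\le2M\,6^{M/2}\|B\|_{W^MX^q}\le C^n\ell^{-d}.$$

Lemma A.1 now gives $N(M,n,\varepsilon)\ge C^{-n}\ell^{2d}$. Finally, $2d\ge\kappa n-12n/\log M-2$ and $M/(2\log M)\le\ell\le M$, so
$$\ell^{2d}\ge e^{-12n}M^{-2}\Big(\frac M{2\log M}\Big)^{\kappa n}.$$
This proves the lower bound. ∎

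## E Proof of Proposition 5.1

A likelihood maximizer satisfies
$$\mathrm{KL}(\bar p\,\|\,\hat r^M)\le\mathrm{KL}(\bar p\,\|\,r^M)\le\|\bar p-r^M\|^2_{r^M}.$$
There are at most $Mn+1$ weak labels, so the last quantity has mean at most $Mn/m$. By the Markov and Pinsker inequalities, with probability at least $2/3$,
$$\|\hat r^M-r^M\|_*\le\|\hat r^M-r^M\|_1\le5\sqrt{Mn/m}.$$
Use this in place of (3), together with Lemmas C.2 and D.1. This costs at most an additional factor $M$ in the sample size. Under the hypothesis of Theorem 4.3 we have $M<n$, so that factor is absorbed into $C^n$. ∎
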